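# Sound Projection of Finite-State Plans by Interval Mass Assignments with Asymptotically Optimal Worst-Case Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan (1996) gave a rule for projecting probabilistic actions on interval mass assignments (IMAs) and proved it sound: its result contains every distribution that execution can produce. The precision of the result was left open. In this paper we determine the best worst-case precision of a sound IMA on a finite state space. For a plan of any length with $n$ possible final states and a parameter $L$, we present a sound rule that returns at most $2n-1$ branches. It overestimates the maximum expectation of every nonnegative utility with at most $L$ positive values by a factor of at most $\sqrt{nL}$. In particular, all upper probabilities are correct to within $\sqrt n$. The rule runs in polynomial time when states and effects are listed explicitly. We show that the factor is optimal in the worst case, including its leading constant, as $n/L\to\infty$, even for one action and IMAs of unlimited size. By comparison, ordinary mass assignments lose a factor of order $n$ in the worst case, and every rule that returns a sound IMA after each action can lose a factor exponential in the plan's length.

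## Introduction

A planner that works with imprecise probabilities discards a plan when the plan's expected utility interval lies below that of a competitor. The intervals must be sound, or the best plan may be discarded. They must also be reasonably tight, or nothing is discarded at all.

Doan (1996) represents the world by an *interval mass assignment* (IMA), which attaches probability intervals to sets of states. The main theorem of that paper states that a forward projection rule for IMAs is sound. The theorem does not bound the rule's error, and the projection tree grows exponentially with the length of the plan.

Later work tightened the rule by keeping the projection tree instead of flattening it (Doan & Haddawy 1996; Ha & Haddawy 1996; Ha *et al.* 1998). The general question of how loose the projection is remained open (Doan & Haddawy 1996). We shall see that Doan's rule and the set-based tree rules can overestimate a probability by a factor $2^T$ after $T$ actions on three states. This raises two questions. How much error is forced by the IMA representation itself, and can a compact projection achieve that minimum?

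We answer both questions for the worst case on finite state spaces. Let $n$ be the number of states in which the plan can end.

- We give a sound rule with at most $2n-1$ branches. It loses at most a factor $\sqrt{nL}$ on all nonnegative utilities with at most $L$ positive values, whatever the plan's length (Theorem 1). A second rule, with more branches, meets this bound for all $L$ at once (Theorem 2).
- We construct a single action for which every sound IMA loses $(1-o(1))\sqrt{nL}$ as $n/L\to\infty$ (Theorem 3).
- We show that projecting one action at a time forces exponential worst-case loss (Theorem 4). Using ordinary mass assignments forces worst-case loss of order $n$, and so does requiring the result to lie inside that of Doan's rule (Theorem 5).
- For explicitly listed domains, the first rule runs in polynomial time. So does a version of the second that loses a further fixed factor $1+\varepsilon$ (Theorem 6).

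The order $\sqrt n$ for probabilities of events has precedents in the approximation of set functions, which we discuss at the end. To our knowledge, the linear number of branches at this precision, the exact polynomial-time construction, the dependence on $L$, and the lower bound with the sharp constant are new.

We begin by reviewing the IMA representation. We then define the loss of a projection and present the two rules, followed by the lower bounds and the algorithms. We close with related work and the limitations of the results.

## The IMA Representation

**World and Action** The state space $\Omega$ is finite. An IMA $M$ is a finite list of *branches* $\langle[l_i,u_i],B_i\rangle$. The *focal elements* $B_i\subseteq\Omega$ are nonempty, $0\le l_i\le u_i$, and $\sum_i l_i\le1\le\sum_i u_i$. It represents the set

$$\wp(M)=\Big\{\sum_i m_iP_i \;:\; m_i\in[l_i,u_i],\ \sum_i m_i=1,\ P_i\text{ a distribution on }B_i\Big\}.$$

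This agrees with Doan's definition, by the standard description of the distributions consistent with a mass assignment (Dempster 1967). We may merge branches with the same focal element by adding their intervals, and we may lower endpoints above 1 to 1. Neither operation changes $\wp(M)$. A *mass assignment* is an IMA whose intervals are points.

An action $\mathsf a$ has conditions $c_i$ that partition $\Omega$. Each condition has branches $\langle I_{ij},E_{ij}\rangle$, where the effect $E_{ij}$ maps states to nonempty sets of states. For $b\in c_i$, the set $exec(\mathsf a,b)$ is represented by the IMA with branches $\langle I_{ij},E_{ij}(b)\rangle$. For a set $\wp$ of distributions,

$$exec(\mathsf a,\wp)=\Big\{\sum_bP(b)P_b \;:\; P\in\wp,\ P_b\in exec(\mathsf a,b)\Big\}.$$

A plan $p=\mathsf a_1\cdots\mathsf a_T$ is executed by composing these maps. Given an initial IMA $M_{pre}$, we write

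$$K=exec(p,\wp(M_{pre})).$$

An IMA $M$ is *sound* if $K\subseteq\wp(M)$.

**Projecting Actions and Plans** Doan's rule replaces each branch $\langle I,B\rangle$ by the branches $\langle I\cdot J_i\cdot I_{ij},\,E_{ij}(B\cap c_i)\rangle$, for the conditions $c_i$ that meet $B$. Here $E(B)=\bigcup_{b\in B}E(b)$, and $J_i$ is $1$ if $B\subseteq c_i$ and $[0,1]$ otherwise. Theorem 1 of (Doan 1996) states that the result is sound for one action, and repeated application is then sound for plans.

The result can be very loose. Let $\Omega=\{1,2,\bot\}$ and $S=\{1,2\}$, and let $M_{pre}$ put mass 1 on $S$. Consider an action with one condition and two effects of probability $1/2$ each:

$$E_j(j)=S,\qquad E_j(b)=\{\bot\}\ \text{ for } b\ne j\qquad(j=1,2).$$

After $T\ge1$ executions, $K=\{P:P(S)=2^{-T}\}$, which is itself represented by a mass assignment. But $E_j(S)=E_j(\Omega)=\Omega$, so Doan's rule returns the set of all distributions. The same happens with the CMA-project procedure of Doan and Haddawy (1996) and the set-based rule PR3 of Ha and Haddawy (1996), since every leaf of their trees is $\Omega$. The example also shows that the remark in (Doan 1996) that the rule is tight when only one condition applies needs further hypotheses.

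## World Model

**Measuring Precision** For a utility $U:\Omega\to\mathbb R$, write $P\cdot U$ for its expectation under $P$. The true and the projected maximum expected utilities are

$$V(U)=\max_{P\in K}P\cdot U,\qquad V_M(U)=\max_{P\in\wp(M)}P\cdot U .$$

For an event $A\subseteq\Omega$, we write $V(A)$ and $V_M(A)$ for the values at its indicator function. These are upper probabilities.

Let $U\ge0$ have distinct positive values $w_1>\dots>w_k$, where $k\ge1$, and put $w_{k+1}=0$. Write $\Delta_j=w_j-w_{j+1}$ and $A_j=\{b:U(b)\ge w_j\}$, so that $U=\sum_j\Delta_j\mathbf 1_{A_j}$. The *depth* of $U$ is

$$D(U)=\sum_{j=1}^k\frac{\Delta_j}{w_j}\ \le\ \min\{k,\ 1+\ln(w_1/w_k)\}.$$

The second bound follows from $1-x\le-\ln x$. For example, a utility with values in $\{0,1,\dots,W\}$ has depth at most $1+\ln W$.

The *loss at depth $L$* of a sound IMA $M$ is the least $\alpha$ such that $V_M(U)\le\alpha V(U)$ for all $U\ge0$ with $D(U)\le L$. The utilities of depth 1 are the positive multiples of indicators, so we call the loss at depth 1 the *event loss*. We measure loss multiplicatively because, as Theorem 3 will show, the unavoidable additive error tends to its largest possible value.

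**IMAs and Coverage Functions** A *coverage function* is a set function of the form

$$g(A)=\sum_{B:\,B\cap A\ne\emptyset}u_B,\qquad u_B\ge0.$$

Nonnegative combinations of coverage functions are coverage functions. One example will be used repeatedly. If $x_1\ge\dots\ge x_n\ge x_{n+1}=0$, then $A\mapsto\max_{b\in A}x_b$ is the coverage function with weight $x_b-x_{b+1}$ on $\{1,\dots,b\}$. A maximum over the empty set is taken to be zero.

The following lemma restates the greedy evaluation method of (Doan 1996).

**Lemma 1** *For every IMA $M$ there are coverage functions $g_1,g_2$ with $V_M(A)=\min\{g_1(A),g_2(A)\}$ for all $A$. For every $U\ge0$,*

$$V_M(U)=\sum_j\Delta_jV_M(A_j).\tag{1}$$

*Proof.* Let $g_1$ put weight $u_i$ on $B_i$. Let $g_2$ put weight $l_i$ on $B_i$ and weight $1-\sum_il_i$ on $\Omega$. The total mass of the branches meeting $A$ is at most $g_1(A)$ and at most $g_2(A)$. Hence $V_M(A)\le\min\{g_1(A),g_2(A)\}$.

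Given $U$, order the branches by decreasing $\max_{b\in B_i}U(b)$. Start with $m_i=l_i$, and raise the masses to $u_i$ in this order until their total reaches 1. Place each mass on a best state of its focal element. The branches meeting $A_j$ form a prefix of the order, so the resulting distribution gives $A_j$ probability $\min\{g_1(A_j),g_2(A_j)\}$. It therefore maximizes all the probabilities $P(A_j)$ at once, which proves (1). Taking $U=\mathbf 1_A$ proves the first claim. ∎

Conversely, a coverage function $g$ with $g(\Omega)\ge1$ defines an IMA $M_g$ with branches $\langle[0,u_B],B\rangle$. Clearly $V_{M_g}(A)\le g(A)$. The next lemma is a standard supply and demand argument.

**Lemma 2** *If a coverage function $g$ satisfies $V(A)\le g(A)$ for all $A$, then $M_g$ is sound.*

*Proof.* Fix $P\in K$. Build a network with an arc of capacity $u_B$ from the source to each $B$, arcs of infinite capacity from $B$ to its states, and an arc of capacity $P(b)$ from each state $b$ to the sink. A finite cut whose sink side contains exactly the states in $A$ has capacity at least $g(A)+1-P(A)\ge1$. So there is a flow of value 1, and it saturates every arc into the sink. The amounts passing through the nodes $B$ are masses that exhibit $P\in\wp(M_g)$. ∎

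## Plan Model

**The Post-Execution Set** Our rules project a whole plan at once. They rely on a linear description of $K$, like the usual occupation-measure description of a Markov decision process. Call the input *explicit* if it lists the states, the sequence of actions, the conditions, the initial focal elements and the sets $E_{ij}(b)$, and all interval endpoints are rational.

**Lemma 3** *We have $K=\{R\xi:\xi\ge0,\ G\xi\le h\}$ for a linear system whose solution set is nonempty and bounded. In particular, $K$ is a polytope. For explicit input the system can be written down in polynomial time.*

*Proof.* For an IMA $M$ and a number $x\ge0$, take variables $\xi_{ib}\ge0$ for $b\in B_i$, subject to

$$l_ix\le\sum_b\xi_{ib}\le u_ix,\qquad\sum_{i,b}\xi_{ib}=x.$$

The possible output vectors $(\sum_i\xi_{ib})_b$ form exactly the set $x\,\wp(M)$, and the constraints are jointly linear in $x$ and $\xi$.

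Use one such block, with $x=1$, for $M_{pre}$. For each step of the plan and each state $b$, use one block for the action's IMA at $b$, with $x$ equal to the total output at $b$ of the preceding step. By induction, the possible total outputs of each step are exactly the post-execution distributions. All variables lie in $[0,1]$. ∎

Put $v_b=V(\{b\})$, and call $b$ an *outcome* if $v_b>0$. Number the outcomes $1,\dots,n$ so that $v_1\ge\dots\ge v_n$, and put $v_{n+1}=0$. Vectors indexed by outcomes are extended by zero to the other states, and $y(A)$ means $\sum_{b\in A}y_b$. For $U\ge0$ we have $V(U)\ge v_bU(b)$ for every $b$, and therefore

$$\max_{b\in A_j}v_b\le V(U)/w_j.\tag{2}$$

We also need a distribution in $K$ that neglects no outcome. The right choice is the Nash bargaining point (Nash 1950), also called the proportionally fair point (Kelly 1997).

**Lemma 4** *There is $q\in K$, positive on all outcomes, such that $\sum_{b=1}^nP(b)/q_b\le n$ for all $P\in K$. In particular, $q_b\ge v_b/n$.*

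*Proof.* Let $q$ maximize $\prod_{b=1}^nq_b$ over $K$. The maximum is positive because $K$ is convex. The derivative of $\sum_b\ln q_b$ in the direction $P-q$ is $\sum_bP(b)/q_b-n$, and it cannot be positive. ∎

**Projecting Plans** Probability can be supplied to an outcome in two ways. A singleton branch reserves mass for that outcome, which is economical for outcomes that occur together. A large focal element offers shared mass, which is economical for outcomes that are alternatives. Our rule chooses the best balance of the two.

**Projection Rule 1** *Given $M_{pre}$, $p$, and $L\ge1$, choose numbers $t,s\ge0$ and vectors $y,z\in\mathbb R^n_{\ge0}$ that minimize $t+Ls$ subject to*

$$y\in tK,\qquad V(z)\le s,\qquad \frac{y_b}{v_b}+v_bz_b\ge1\quad(b=1,\dots,n).\tag{3}$$

*Return the IMA $M_{post}$ with branches*

$$\big\langle[0,y_b],\{b\}\big\rangle\quad\text{and}\quad\big\langle[0,s(v_b-v_{b+1})],\{1,\dots,b\}\big\rangle\qquad(b=1,\dots,n).$$

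The section on implementation shows that (3) is a linear program. The following theorem adds bounds on size and precision to the soundness conclusion of Doan's theorem. Neither bound involves the length of the plan.

**Theorem 1** *Let $M_{pre}$ be an IMA and $p$ a plan on a finite state space, with $n$ outcomes. Let $d=1+\dim K$. The IMA returned by Projection Rule 1 has at most $2n-1$ branches and satisfies*

$$exec(p,\wp(M_{pre}))\subseteq\wp(M_{post}).$$

*Moreover, for every $U\ge0$ with $D(U)\le L$,*

$$V(U)\ \le\ V_{M_{post}}(U)\ \le\ \min\{\sqrt{nL},\,d\}\cdot V(U).$$

*Proof.* The focal element $\{1\}$ occurs twice, so merging leaves at most $2n-1$ branches. We have $M_{post}=M_g$ for

$$g(A)=y(A)+s\max_{b\in A}v_b .$$

Let $P\in K$. Multiplying the last constraint of (3) by $P(b)$ and using $P(b)\le v_b$ gives $P(b)\le y_b+v_bz_bP(b)$. Hence

$$P(A)\le y(A)+(P\cdot z)\max_{b\in A}v_b\le g(A).$$

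Soundness follows from Lemma 2, and it implies the lower bound on $V_{M_{post}}(U)$.

For the upper bound, (1), (2), and $y\in tK$ give

$$V_{M_{post}}(U)\le\sum_j\Delta_jg(A_j)\le y\cdot U+s\sum_j\frac{\Delta_j}{w_j}V(U)\le(t+Ls)V(U).$$

It remains to exhibit feasible points of (3) with objective values $\sqrt{nL}$ and $d$.

For the first, take $q$ from Lemma 4 and set

$$t=\tfrac12\sqrt{nL},\qquad y=tq,\qquad z_b=\frac1{4tq_b},\qquad s=\frac n{4t}.$$

Lemma 4 gives $V(z)\le s$. The inequality of arithmetic and geometric means gives $y_b/v_b+v_bz_b\ge2\sqrt{y_bz_b}=1$. The objective value is $\sqrt{nL}$.

For the second, let $\bar q$ be the centroid of $K$ in its affine hull. If $d\ge2$, Minkowski's centroid inequality (see Bonnesen & Fenchel 1934) states that $\bar q-(P-\bar q)/(d-1)\in K$ for all $P\in K$. This vector is nonnegative, so $P(b)\le d\bar q_b$. The last inequality is trivial if $d=1$. Thus $t=d$, $y=d\bar q$, $z=0$, $s=0$ is feasible. ∎

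If $K$ is a single distribution, then $d=1$, all upper probabilities are exact, and $\wp(M_{post})=K$. So the rule is exact in the classical single-distribution model. In the three-state example above, the rule with $L=1$ reduces the event loss from $2^T$ to at most $\sqrt3$.

The proof uses only that $K$ is a polytope of distributions. If the utilities of interest are constant on the cells of a partition of $\Omega$, we may apply the rule to the induced distributions on cells. The number $n$ is then at most the number of cells.

**Computing a Plan's Expected Utility** Theorem 1 controls both ends of the expected utility interval. Let $U$ be any real utility with at most $L+1$ values, the extreme ones being $U_{min}$ and $U_{max}$. Let $[e_-,e_+]$ be its exact interval over $K$, and let $[EU_{min},EU_{max}]$ be its interval over $\wp(M_{post})$. Applying the theorem to $U-U_{min}$ and to $U_{max}-U$ gives

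$$e_+\le EU_{max}\le U_{min}+\sqrt{nL}\,(e_+-U_{min}),$$

$$e_-\ge EU_{min}\ge U_{max}-\sqrt{nL}\,(U_{max}-e_-).$$

The focal elements are singletons and prefixes, so the greedy method computes both endpoints with $O(n\log n)$ operations.

**Projecting for All Depths at Once** Projection Rule 1 is tuned to a depth $L$. This parameter can be removed if more branches are allowed.

For $\beta\in\mathbb R^n_{\ge0}$, the function $A\mapsto\sqrt{\beta(A)}$ is known to be a coverage function. One way to see this uses the max-stability of the Fréchet distribution. Let $Z_1,\dots,Z_n$ be independent, with $\Pr[Z_b\le x]=\exp(-x^{-2})$ for $x>0$. Their mean is $\sqrt\pi$. The variable $\max_{b\in A}\sqrt{\beta_b}Z_b$ has distribution function $\exp(-\beta(A)/x^2)$, so

$$\sqrt{\pi\beta(A)}=\mathbb E\max_{b\in A}\sqrt{\beta_b}\,Z_b.\tag{4}$$

The right side is an average of coverage functions.

**Projection Rule 2** *Take $q$ from Lemma 4 and put $\beta_b=nv_bq_b$. Return $M_{post}=M_g$, where $g(A)=\sqrt{\beta(A)}$.*

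**Theorem 2** *In the setting of Theorem 1, the IMA returned by Projection Rule 2 is sound, and every nonzero $U\ge0$ satisfies*

$$V_{M_{post}}(U)\le\sqrt{nD(U)}\;V(U).$$

*Proof.* For $P\in K$ and a set $A$ of outcomes, the Cauchy–Schwarz inequality and Lemma 4 give

$$P(A)^2\le\Big(\sum_{b\in A}P(b)q_b\Big)\Big(\sum_{b\in A}\frac{P(b)}{q_b}\Big)\le\beta(A).$$

So $M_{post}$ is sound by Lemma 2. By (2), $\beta(A_j)\le nV(U)q(A_j)/w_j$. Using (1) and the Cauchy–Schwarz inequality again,

$$V_{M_{post}}(U)\le\sqrt{nV(U)}\sum_j\sqrt{\frac{\Delta_j}{w_j}}\sqrt{\Delta_jq(A_j)}\le\sqrt{nV(U)\,D(U)\,(q\cdot U)}.$$

Finally, $q\cdot U\le V(U)$. ∎

## Limits of the Model

**Projecting One Action** We now show that the factor $\sqrt{nL}$ is asymptotically the best possible. We use the projective plane of prime order $r$. It has $N=r^2+r+1$ points and $N$ lines. Each line has $r+1$ points, and each point lies on $r+1$ lines. Two distinct points lie on exactly one line, and two distinct lines meet in exactly one point.

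We shall colour the lines red and blue, and let an action produce the uniform distribution on an unknown red line. Every blue line then has probability $1/(r+1)$. The following lemma implies that a sound IMA must nevertheless give some blue line an upper probability close to 1.

**Lemma 5** *For every sufficiently large prime $r$, the lines can be coloured red and blue, with at least $N/3$ of each colour, so that the following holds. If two coverage functions $g_1,g_2$ on the points are both at least 1 on every red line, then both are at least $1-25/\ln N$ on some common blue line.*

*Proof.* We first find a colouring with this property:

(∗) For every set $X$ of points, the numbers of red and of blue lines disjoint from $X$ differ by at most $N^{0.9}$.

Let $|X|=x>0$, and let $Y$ be the number of points of $X$ on a uniformly random line. Since $(r+1)^2\ge N$,

$$\mu=\mathbb EY=\frac{x(r+1)}N\ge\frac x{\sqrt N},\qquad \mathbb E\,Y(Y-1)=\frac{x(x-1)}N\le\mu^2.$$

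Thus $\operatorname{Var}Y\le\mu$, and Chebyshev's inequality gives $\Pr[Y=0]\le\sqrt N/x$. If $x>N^{2/3}$, fewer than $N^{5/6}$ lines miss $X$, so (∗) holds for $X$ under any colouring.

There are at most $(N+1)^{N^{2/3}}$ remaining sets $X$. Colour the lines independently and uniformly. By Hoeffding's inequality, (∗) fails for a given $X$ with probability at most $2\exp(-N^{0.8}/2)$. For large $N$, a union bound yields a colouring satisfying (∗). Taking $X=\emptyset$ shows that each colour has at least $N/3$ lines.

Now let $g$ be a coverage function, with weights $u_B$, that is at least 1 on all red lines. Put $\kappa=(\ln N)/10$. Select each set $B$ independently with probability $1-e^{-\kappa u_B}$, and let $X$ be the union of the selected sets. A line $\ell$ misses $X$ with probability exactly $e^{-\kappa g(\ell)}$. Taking expectations in (∗) gives

$$\sum_{\ell\text{ blue}}e^{-\kappa g(\ell)}\le\sum_{\ell\text{ red}}e^{-\kappa g(\ell)}+N^{0.9}\le2Ne^{-\kappa}.$$

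Add this inequality for $g_1$ and $g_2$, and average over the blue lines. Some blue line $\ell$ satisfies

$$e^{-\kappa g_1(\ell)}+e^{-\kappa g_2(\ell)}\le12e^{-\kappa}.$$

Hence both $g_1(\ell)$ and $g_2(\ell)$ are at least $1-(\ln12)/\kappa\ge1-25/\ln N$. ∎

The resulting lower bound places no restriction on the size of the IMA or on the time used to find it.

**Theorem 3** *Let $r$ be a sufficiently large prime, let $N=r^2+r+1$, and let $L$ be any positive integer. On $LN+1$ states there are a one-branch initial IMA and a single action, with point probabilities and single-valued effects, for which every sound IMA has loss at depth $L$ at least*

$$\Big(1-\frac{26}{\ln N}\Big)L\sqrt N .$$

*This is witnessed by a utility with $L$ positive values. Consequently, over instances with at most $n$ outcomes, the best worst-case loss at depth $L$ is $(1-o(1))\sqrt{nL}$ as $n/L\to\infty$.*

*Proof.* The states are $L$ copies of the plane, numbered $j=0,\dots,L-1$, and an absorbing state $\bot$. The initial IMA puts mass 1 on $\Omega$.

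Colour the lines as in Lemma 5. Assign a red line $\lambda(x)$ to each point $x$ so that every red line is used. Put $\theta=1/\lceil\ln N\rceil$. In copy $j$, the action moves $x$ to each point of $\lambda(x)$ in the same copy with probability $\theta^j/(r+1)$. It moves $x$ to $\bot$ with the remaining probability $1-\theta^j$.

Let $M$ be sound. Then $V_M(\ell)\ge\theta^j$ for every red line $\ell$ in copy $j$. Take the functions $g_1,g_2$ of Lemma 1, restrict them to copy $j$, and divide them by $\theta^j$. They remain coverage functions, so Lemma 5 gives a blue line $\ell_j$ in copy $j$ with

$$V_M(\ell_j)\ge(1-25/\ln N)\,\theta^j.$$

Let $U$ equal $\theta^{-j}$ on $\ell_j$ for each $j$, and zero elsewhere. A red and a blue line meet in exactly one point. So the expected utility is $1/(r+1)$ from every initial state other than $\bot$, and $V(U)=1/(r+1)\le1/\sqrt N$.

In (1), the value $\theta^{-j}$ exceeds the next lower value by at least $(1-\theta)\theta^{-j}$, and its level set contains $\ell_j$. Therefore

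$$V_M(U)\ge L(1-\theta)(1-25/\ln N)\ge L(1-26/\ln N).$$

This proves the first claim. For the last, choose the largest prime $r$ with $LN+1\le n$. By the prime number theorem, $N=(1-o(1))\,n/L$. Theorem 1 supplies the matching upper bound. ∎

For $L=1$, every sound IMA thus gives upper probability $1-o(1)$ to some event whose true upper probability is $o(1)$. No additive error bound below 1 can hold for all $n$.

**Projecting Action by Action** Our rules depart from forward projection in that they form no intermediate IMAs. The next theorem shows that this is necessary. It applies to repeated use of any rule that satisfies the conclusion of Doan's theorem.

**Theorem 4** *Let $n\ge3$, let $T\ge2$ be even, and let $0<\theta<1$. There are an IMA $M_0$ and a plan $\mathsf a_1\cdots\mathsf a_T$ on $n$ states with the following property. If IMAs $M_1,\dots,M_T$ satisfy $exec(\mathsf a_i,\wp(M_{i-1}))\subseteq\wp(M_i)$ for all $i$, then $M_T$ has event loss at least $\big((1-\theta)(n-1)\big)^{T/2}$.*

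*Proof.* The states are $S=\{1,\dots,n-1\}$ and an absorbing state $\bot$. The IMA $M_0$ puts mass 1 on $S$. The plan alternates two actions. The first keeps $b\in S$ in place with probability $\theta^b$. The second maps $b\in S$ to the set $S$ with probability $\theta^{n-b}$. Both send the remaining probability to $\bot$. Each pair of actions multiplies the probability of $S$ by exactly $\theta^n$, so $V(S)=\theta^{nT/2}$.

Suppose that $i<T$ is even and $V_{M_i}(\{b\})\ge x$ for every $b\in S$. This holds for $i=0$ with $x=1$. Then $V_{M_{i+1}}(\{b\})\ge x\theta^b$. Put $U(b)=\theta^{n-b}$ and $U(\bot)=0$. By (1),

$$V_{M_{i+1}}(U)\ge\sum_{b=1}^{n-1}(1-\theta)\theta^{n-b}\cdot x\theta^b=(1-\theta)(n-1)\theta^nx.$$

Apply the second action to a distribution attaining $V_{M_{i+1}}(U)$. It leaves exactly this much probability in $S$, and can place all of it on any one state. So the hypothesis holds at $i+2$ with $x$ multiplied by $(1-\theta)(n-1)\theta^n$. The theorem follows by induction. ∎

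**Other Restrictions** One might want the result to be an ordinary mass assignment, to lie inside the result of Doan's rule, or to have far fewer branches. The following theorem gives the cost of each restriction.

**Theorem 5** *Consider instances with $n$ outcomes.*

*(a) There is always a sound mass assignment with event loss at most $n$. For some one-action instance, every sound mass assignment has event loss at least $n/4$.*

*(b) For even $n$ there is a one-action instance in which every sound IMA whose set of distributions lies inside that returned by Doan's rule has event loss at least $n/8$.*

*(c) For every $\alpha\ge1$ there is an instance in which every sound IMA with event loss at most $\alpha$ has at least $n$ branches.*

*Proof.* (a) For the upper bound we use a familiar possibility transformation (Dubois & Prade 1982). Put $x_b=\min\{1,v_b+\dots+v_n\}$ and $g(A)=\max_{b\in A}x_b$. Then

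$$V(A)\le g(A)\le n\max_{b\in A}v_b\le nV(A).$$

The weights of $g$ sum to $x_1=1$, so $M_g$ is equivalent to a mass assignment. It is sound by Lemma 2.

For the lower bound, put $k=\lceil n/2\rceil$. On $n$ states, take the action that moves to each state with a probability in $[0,1/k]$. Every set of $k$ states has upper probability 1. In a sound mass assignment, every focal element of positive mass must meet all these sets, so it has at least $n-k+1$ states. By averaging, some state has upper probability at least $(n-k+1)/n$. Its true upper probability is $1/k$, and $k(n-k+1)/n\ge n/4$.

(b) Take disjoint sets $H_1,H_2$ of $n/2$ outcomes each, and put $k=\lceil n/4\rceil$. Add a set $S_i$ of initial states consisting of the ordered $k$-tuples of distinct elements of $H_i$. The initial IMA puts mass $1/2$ on each $S_i$. The action has $k$ equally likely effects. The $j$th maps a tuple to its $j$th entry and fixes all other states. Doan's rule returns mass $1/2$ on each $H_i$.

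Let $M$ be sound, with $P(H_1)=P(H_2)=1/2$ for all $P\in\wp(M)$. Discard the branches that can never carry mass. Every remaining focal element lies inside one $H_i$.

Suppose that some branch in $H_1$ and some branch in $H_2$ can each carry two different masses. Average the four feasible mass vectors involved. In the average, both masses lie strictly inside their intervals. We can then move mass from one branch to the other, contradicting $P(H_1)=1/2$.

Hence the masses in one of the two sets, say $H_1$, are fixed. Every $k$-subset of $H_1$ has true upper probability $1/2$, and every state of $H_1$ has true upper probability $1/(2k)$. The argument of (a), applied inside $H_1$ with all probabilities doubled, gives loss at least $n/8$.

(c) Let $K=\{P\}$, where $0<P(b+1)<P(b)/(\alpha n)$ for $1\le b<n$. Suppose that a sound IMA with event loss at most $\alpha$ has fewer than $n$ branches. Let $\mu_i$ be the largest mass that branch $i$ can carry. For each outcome $b$, the number $\max\{\mu_i:b\in B_i\}$ lies in $[P(b)/n,\ \alpha P(b)]$. These $n$ intervals are disjoint, so there are at least $n$ branches, a contradiction. ∎

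## An Implementation

The polytope $K$ may have exponentially many vertices, and Projection Rule 2 as stated may have exponentially many branches. This section shows how to avoid listing either.

**Theorem 6** *For explicit input and rational $L$, Projection Rule 1 can be carried out exactly in deterministic polynomial time. For explicit input and each fixed $\varepsilon>0$, one can compute in deterministic polynomial time a sound IMA $M$ with*

$$V_M(U)\le(1+\varepsilon)\sqrt{nD(U)}\;V(U)\quad\text{for all nonzero }U\ge0.$$

*Proof.* We use duality and the polynomial-time solvability of rational linear programs (Schrijver 1986). By Lemma 3, each $v_b$ is the value of a linear program of polynomial size. For $t\ge0$, the first two constraints of (3) have the linear forms

$$y\in tK\iff\exists\,\xi\ge0:\ y=R\xi,\ G\xi\le th,$$

$$V(z)\le s\iff\exists\,\eta\ge0:\ G^{\mathsf T}\eta\ge R^{\mathsf T}z,\ h\cdot\eta\le s.$$

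The first equivalence holds at $t=0$ because the system of Lemma 3 is nonempty and bounded. The second is duality. This proves the first claim.

For the second claim, fix $\delta\le1/10$ with $1/\delta$ an integer. We proceed in three steps.

*Approximating the fair point.* Find $q\in K$ and $z\ge0$ such that $q_b\ge v_b/n$, $V(z)\le n$, and

$$z_b\ge2a-a^2q_b\quad\text{for all }a=(1+\delta)^i/v_b\le n/v_b,\quad i=0,1,\dots$$

This is a linear program of polynomial size. The point of Lemma 4, with $z_b=1/q_b$, is feasible because $(1-aq_b)^2\ge0$. In any solution, $1/q_b\in[1/v_b,n/v_b]$, so some listed $a$ has $1-\delta\le aq_b\le1$. Hence $z_bq_b\ge1-\delta^2$.

Thus $\sum_bP(b)/q_b\le n'$ for all $P\in K$, where $n'=n/(1-\delta^2)$. With $\beta_b=n'v_bq_b$, the proof of Theorem 2 holds with $n'$ in place of $n$. It now suffices to construct a coverage function $g$ with

$$\sqrt{\beta(A)}\le g(A)\le(1+O(\delta))\sqrt{\beta(A)}\quad\text{for all }A.\tag{5}$$

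*Discretizing (4).* Write $Z_b=\phi(Q_b)$, where $Q_b$ is uniform on $(0,1]$, $\phi(x)=(-\ln(1-x))^{-1/2}$, and $\phi(1)=0$. The function $\phi$ is decreasing and satisfies $\phi(x)\le x^{-1/2}$.

Choose a prime $r$ between $n/\delta^2$ and $2n/\delta^2$, and put $Z'_b=\phi(\lceil rQ_b\rceil/r)$. Then $Z'_b\le Z_b$ and $\mathbb EZ'_b\ge\int_{1/r}^1\phi$, so $\mathbb E(Z_b-Z'_b)\le2/\sqrt r$. Replacing $Z$ by $Z'$ therefore changes the right side of (4) by at most

$$\frac2{\sqrt r}\sum_{b\in A}\sqrt{\beta_b}\le2\delta\sqrt{\beta(A)}.$$

*Limiting independence.* We use truncated inclusion–exclusion, as in (Even *et al.* 1992). Put $k=\lceil e/\delta^2\rceil$. Generate the indices $\lceil rQ_b\rceil$ by evaluating a uniformly random polynomial of degree less than $k$ over $\mathbb F_r$ at $n$ distinct points. They are then uniform and $k$-wise independent, on a sample space of size $r^k$.

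Fix a nonempty set $A$ of outcomes and $\tau>0$. The event $\sqrt{\beta_b}Z'_b>\tau$ has probability at most $\beta_b/\tau^2$. Consider the union of these events over $b\in A$. Its first $k$ inclusion–exclusion sums are the same under full and under $k$-wise independence. By the Bonferroni inequalities, its two probabilities differ by at most the $k$th sum, which is at most $(\beta(A)/\tau^2)^k/k!$.

Put $\tau_0=\delta\sqrt{\beta(A)}$. Integrating over $\tau$, the two expected maxima differ by at most

$$\tau_0+\int_{\tau_0}^\infty\frac{\beta(A)^k}{k!\,\tau^{2k}}\,d\tau=\tau_0\Big(1+\frac{\delta^{-2k}}{(2k-1)\,k!}\Big)\le2\tau_0,$$

because $k!\ge(k/e)^k\ge\delta^{-2k}$.

So the average of $\max_{b\in A}\sqrt{\beta_b}Z'_b$ over the $r^k$ sample points is within $4\delta\sqrt{\beta(A)}$ of $\sqrt{\pi\beta(A)}$. Divide each of the $nr$ numbers $\sqrt{\beta_b}\,\phi(j/r)$ by $\sqrt\pi-4\delta$, and round it up to a rational within a factor $1+\delta$. The resulting average of maxima is a coverage function with at most $nr^k$ sets, and it satisfies (5). Taking $\delta$ small enough in terms of $\varepsilon$ completes the proof. ∎

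The degree of the second running time grows like $1/\varepsilon^2$, so Projection Rule 1 is the more plausible candidate for use in a planner.

## Related Work and Discussion

The closest planning work is that of Doan (1996), Doan and Haddawy (1996), Ha and Haddawy (1996), and Ha *et al.* (1998). A tree expanded state by state can be more precise than any IMA, and the system of Lemma 3 is exact, but both grow with the plan. For one fixed utility, $V(U)$ can also be computed exactly by backward induction (Givan, Leach, & Dean 2000; de Cooman, Hermans, & Quaeghebeur 2009). Gracia and Lahijanian (2026) develop such an algorithm for transition sets that are in effect IMAs. Projection has a different purpose: it produces one world description that can later be queried with many utilities.

Montes, Miranda, and Vicig (2018; 2019) use linear programming to find outer approximations of a given lower probability by 2-monotone capacities and by belief functions. They seek closest approximations for each instance, whereas we determine worst-case ratios and bound the number of branches.

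The function $A\mapsto V(A)$ is a maximum of nonnegative additive functions, known as an XOS function. Goemans *et al.* (2009) used John's ellipsoid to approximate monotone submodular functions within $\sqrt n$ by the square root of an additive function. Balcan *et al.* (2012) and Badanidiyuru *et al.* (2012) extended this approach to XOS functions. Together with (4) and Lemma 2, that work already implies the existence of an IMA with event loss $\sqrt n$ and exponentially many branches, and it is the source of the square-root form in Projection Rule 2. Our weights $nv_bq_b$ avoid computing the ellipsoid. Cohavi and Dobzinski (2017) give simpler sketches at the cost of logarithmic factors, and Devanur *et al.* (2013) study approximation by coverage functions.

Lower bounds of order $\sqrt n$ for events also have precedents. A gap of this order between XOS and submodular functions is known. Badanidiyuru *et al.* (2012) show that XOS functions have no $o(\sqrt n)$-approximate descriptions with polynomially many bits, in any format. Splitting a family of nearly disjoint sets into sets of high and low value is an idea from this literature (Balcan & Harvey 2011; Balcan *et al.* 2012). The random set with avoidance probabilities $e^{-\kappa g}$ is classical (Matheron 1975). Lemma 5 combines these ideas with a discrepancy bound to obtain the leading constant, with no restriction on size.

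Our results have three limitations. First, the guarantees are multiplicative, so they say most about small quantities such as failure probabilities. Second, the running times are polynomial in the number of states, whereas Doan's rule works on symbolic sets and applies to infinite spaces. Third, the optimality is for the worst case. Doan's rule can be tighter on a particular instance, and by Theorem 5(b) no IMA rule with event loss $o(n)$ can always refine it. A planner may run both rules and intersect the two utility intervals. We have not evaluated the new rules empirically, and finding comparable guarantees for restricted symbolic action languages remains open.
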